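\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\st}{\mathfrak s}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\tp}{\widetilde\pi}
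\setlist{itemsep=3pt,topsep=5pt}
\title{A Star-Number Characterization of Reinforcement Learning\\with All-Policy Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Which function classes permit sample-efficient reinforcement learning when they represent the action values of every policy? We answer this question with a one-sided version of the star number from active learning. Suppose first that action values are linear in an \emph{unknown} member of a finite class of feature maps. Online learning, with no simulator and no condition on dynamics or coverage, is possible with polynomially many episodes and inverse-polynomial tolerance to approximation error if and only if the star number is polynomial. The algorithm makes one forward pass and collects one batch of episodes per layer. For an \emph{arbitrary} finite value class, the same characterization holds if the learner can reset to visited states, and the upper and lower bounds are then both linear in the star number. Resets cannot be dropped in this generality: we construct a class that needs polynomially many rollouts with resets and $2^{\Omega(\sqrt H)}$ episodes without them, at horizon $H$. The results concern sample complexity and do not bound running time.
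\end{abstract}

\section{Introduction}
When known linear features represent the action values of every policy, a near-optimal policy can be learned from polynomially many episodes~\cite{weisz2023}. This can fail as soon as the features have to be learned. In a binary tree of depth $H$ with one rewarded leaf, all action values at a layer are multiples of a single feature, the indicator of the rewarded path. The class of candidate features has logarithmic size $O(H)$, yet finding the leaf takes $\Omega(2^H)$ episodes. Learnability therefore depends on some property of a class other than its size.

We show that this example is the only obstruction. A \emph{star} is a family of functions, each of which exceeds a common center at its own point and is close to the center at the points of the others. A large star can be laid out on a tree as above. Conversely, a class of linear features with no large star can be learned online in every stochastic environment that it represents (Theorem~\ref{thm:main}). With resets, the converse holds for every finite class of value functions (Theorem~\ref{thm:reset}). Thus resets do not change which feature classes are learnable. They do change which nonlinear classes are learnable (Theorem~\ref{thm:separation}).

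Two difficulties arise in the online upper bound. First, realizability does not allow us to predict where a policy goes. We replace each candidate policy by a corrected policy, together with bounded weights on the data. The weighted data can be far from the occupancy of the corrected policy, but the two agree on differences of true action-value functions. The correction overrides an action only as often as its weight is large, and this keeps the weights from growing geometrically.

Second, a class without large stars can still produce exponentially many successive surprises, so the usual counting of exploration rounds is unavailable. Instead, we select the next exploration distribution in one step, by a minimax argument over the weighted samples of all candidates. Tur\'an's theorem bounds the value of this game. The loss from an override is itself a difference of true action values at the preceding layer. The selected distribution covers all such differences, so correcting a near-optimal candidate costs little.

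\paragraph{Related work.}
For known features, all-policy realizability suffices with a simulator~\cite{lattimore2020,yin2022} and online~\cite{weisz2023,mhammedi2025,ke2026}. It also suffices offline, given trajectories with coverage~\cite{tkachuk2024}. Our starting point is the efficient offline algorithm of Zheng~\cite{zheng2026}. We use its closure lemma for randomized policies, and we follow it in comparing with a true policy that exists only in the analysis. The observation that backups of action gaps are realizable is due to Weisz, Gy\"orgy, and Szepesv\'ari~\cite{weisz2023}. Unknown features can be learned if the transitions have low rank in them~\cite{agarwal2020}, but not under linear Bellman completeness alone~\cite{chen2022}. Our tree lower bounds adapt the construction of Du et al.~\cite{du2020}; the upper bounds and the separation are the main contributions.

Hanneke and Yang~\cite{hanneke2015} introduced the star number for active learning, and real-valued versions give upper bounds for bandits~\cite{foster2021a,foster2021b}. It can be exponentially smaller than the eluder dimension~\cite{russo2013,li2022}, the usual sufficient condition for exploration under determinism or Bellman completeness~\cite{wen2013,jin2021}. The closest characterization we know concerns policy classes: Jia et al.~\cite{jia2023} show that spanning capacity determines agnostic learnability with a generative model, but not online. Resets are known to help when only the optimal values are realizable~\cite{wang2021,li2021}; Theorem~\ref{thm:separation} shows that they help even when all policies are. Our weights satisfy moment equations familiar from off-policy evaluation~\cite{uehara2020,li2026}, and we build them by multiplicative weights in the spirit of~\cite{trevisan2009}. The additional step is to alter the policy so that a bounded solution always exists.

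\section{Model and main result}\label{sec:model}
An episode of a layered Markov decision process (MDP) has $H$ steps and starts from a fixed law $\zeta$. The state spaces $\cS_h$ are countable, and the action set $\cA$ has $K$ elements. Rewards are nonnegative and sum to at most one along every path, so all values lie in $[0,1]$. We write $P_h$ and $r_h$ for the unknown kernel and mean reward. A Markov policy $\pi$ has values $Q_h^\pi,V_h^\pi$, initial value $V^\pi$, and state-action occupancies $d_h^\pi$. Optimal values are denoted by $Q_h^*,V_h^*,V^*$. We abbreviate $\nu(g)=\int g\,d\nu$ and $g(s,\pi_h)=\sum_a\pi_h(a\mid s)g(s,a)$.

Each state-action pair carries a descriptor $x(s,a)$ in a set $\cX$, for example the pair itself. At a visited state the learner sees the descriptors of all actions. For $f:\cX\to\R$ we write $f(s,a)=f(x(s,a))$. An \emph{online} learner can only run episodes from $\zeta$. A learner with \emph{resets} can also begin a rollout at any state it has observed.

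\begin{definition}[Star number]\label{def:star}
Let $\cF\subseteq\R^{\cX}$ and $0<\eta<\tau$. A $(\tau,\eta)$-star of size $m$ with center $f_0$ consists of points $x_1,\ldots,x_m\in\cX$ and \emph{arms} $f_1,\ldots,f_m\in\cF$ such that
\[
f_i(x_i)\ge f_0(x_i)+\tau,\qquad |f_i(x_j)-f_0(x_j)|\le\eta\quad(j\ne i).
\]
Let $\st_{f_0}(\cF;\tau,\eta)$ be the supremum of the sizes of such stars, and let $\st(\cF;\tau,\eta)=\sup_{f_0\in\cF}\st_{f_0}(\cF;\tau,\eta)$. We write $\st_0$ when the center is the zero function.
\end{definition}

The learner is given a radius $B\ge1$ and a finite class $\Phi$ of maps from $\cX$ to the unit ball of $\R^d$. Put
\[
\cL=\{\phi^\top\theta:\phi\in\Phi,\ \|\theta\|_2\le B\}.
\]

\begin{assumption}[All-policy realizability with unknown features]\label{ass:linear}
For each layer $h$ there is an unknown $\phi_h\in\Phi$ with the following property. Every deterministic Markov policy $\pi$ has a coefficient $\|\theta_h^\pi\|_2\le B$ with $\sup_{s,a}|Q_h^\pi(s,a)-\phi_h(s,a)^\top\theta_h^\pi|\le\bar\eta$.
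\end{assumption}

\begin{lemma}[{\cite[Lemma~2.3]{zheng2026}}]\label{lem:random}
Assumption~\ref{ass:linear} implies the same statement for randomized Markov policies, with the same $\phi_h$, $B$, and $\bar\eta$.
\end{lemma}

\begin{theorem}[Online learning with unknown features]\label{thm:main}
Let $0<\eps\le1/2$, $0<\delta<1$, and $\tau=\eps/(9H)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $0<\eta<\tau$ and $S_\star\ge\max\{1,\st_0(\cL;\tau,\eta)\}$. Suppose that Assumption~\ref{ass:linear} holds with $\bar\eta\le\tau\eta/(144HS_\star)$. With probability at least $1-\delta$, the online algorithm of Section~\ref{sec:algorithm} returns a Markov policy with $V^*-V^{\widehat\pi}\le\eps$. It collects $H$ batches, with a total of
\[
N=\widetilde O\!\left(\frac{H^{10}K^2S_\star^4\,(d+\log|\Phi|)}{\eps^4\eta^4}\right)
\]
episodes. The dependence on $B$ and $1/\delta$ is logarithmic.
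\item Let $0<\eta<2\eps$. Suppose that a learner returns an $\eps$-optimal policy with probability at least $2/3$ in every two-action MDP satisfying Assumption~\ref{ass:linear} with $\bar\eta=\eta$. Even with resets, its worst-case number of rollouts is at least
\[
\tfrac13\min\bigl\{2^H,\ \tfrac12\st_0(\cL;2\eps,\eta)\bigr\}-1.
\]
\end{enumerate}
\end{theorem}

Consider a sequence of feature classes indexed by $\ell\ge1$, with $d$, $\log|\Phi|$, and $\log B$ polynomial in $\ell$. Call the sequence \emph{learnable} if there is a polynomial $P$ with the following property. For all $\ell,H,K,\eps$, some learner uses at most $P(\ell HK/\eps)$ rollouts and is $\eps$-optimal with probability at least $2/3$ whenever $\bar\eta\le1/P(\ell HK/\eps)$. Say that the sequence has \emph{polynomial star number} if, for some constant $c\ge1$,
\[
\st_0\bigl(\cL_\ell;\tau,(\tau/2\ell)^c\bigr)\le(2\ell/\tau)^c
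\qquad\text{for all }\ell\ge1,\ 0<\tau\le1.
\]

\begin{corollary}[Characterization]\label{cor:iff}
For a sequence of feature classes, online learnability, learnability with resets, and polynomial star number are equivalent.
\end{corollary}
\begin{proof}
By part (a), polynomial star number implies online learnability, which implies learnability with resets. Assume the latter. Take $K=2$, $\eps=\tau/2$, and $H=O(\log(2\ell/\tau))$ large enough that $2^H>3(P+1)$, where $P=P(\ell HK/\eps)$. Part (b) with $\eta=\min\{\tau/2,1/P\}$ gives $\st_0(\cL_\ell;\tau,\eta)\le6(P+1)$. Here $P$ is polynomial in $\ell/\tau$, and decreasing $\eta$ cannot increase the star number.
\end{proof}

For one known feature map, $\st_0(\cL;\tau,\eta)\le d$ when $\eta<\tau/d$. Now multiply known features by $\one\{j\ge t\}$, where $j\in\{1,\ldots,T\}$ is an observed score and the cutoff $t$ is unknown. The eluder dimension is at least $T$, but the star number does not grow with $T$, and $T$ enters the sample bound only logarithmically. With two unknown cutoffs, $\one\{t\le j\le t'\}$, the star number is at least $T$. Appendix~\ref{app:examples} verifies these examples.

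\section{Algorithm: bounded weights and one forward pass}\label{sec:algorithm}
\subsection{Candidates and data allocation}
Set
\begin{equation}\label{eq:params}
\gamma=\frac{\tau\eta}{2S_\star},\qquad \alpha=\frac{\gamma}{72H},\qquad M=\frac{8K}{\gamma}.
\end{equation}
The hypothesis of Theorem~\ref{thm:main}(a) is then $\bar\eta\le\alpha$. Let $\cN$ consist of the functions $\phi^\top\theta$, clipped to $[0,1]$, with $\phi\in\Phi$ and $\theta$ in an $\alpha$-net of the radius-$B$ ball. We may take $|\cN|\le|\Phi|(1+2B/\alpha)^d$. The proof uses realizability only through two consequences of Lemma~\ref{lem:random}. For all Markov policies $\sigma,\sigma'$, in the supremum norm on layer $h$,
\begin{equation}\label{eq:approx}
\operatorname{dist}(Q_h^\sigma,\cN)\le2\alpha,\qquad
\operatorname{dist}\bigl(\tfrac12(Q_h^\sigma-Q_h^{\sigma'}),\cL\bigr)\le\bar\eta.
\end{equation}

A \emph{candidate} of length $h$ is a sequence $\pi=(\pi_1,\ldots,\pi_h)$ of deterministic rules, each greedy for a member of $\cN$ under fixed tie breaking. Let $\Pi_h$ be the set of these sequences. Define the test class and budget by
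\begin{equation}\label{eq:budget}
\begin{gathered}
\cG=\{\pm g:g\in\cN\cup\{1\}\},\qquad
\iota=(H+1)\log|\cG|+\log\frac{3H}{\delta},\\
n=\left\lceil\frac{8H^2M^2\iota}{\alpha^2}\right\rceil,\qquad N=2Hn.
\end{gathered}
\end{equation}

\subsection{Forward weights and the exploration design}
At layer $h$, every $\pi\in\Pi_h$ receives a randomized rule $\tp_h$ and a weight function $w_h^\pi:\cS_h\times\cA\to[0,hM]$. It inherits the earlier rules and weights of its prefixes, and $\tp=(\tp_1,\ldots,\tp_h)$ is its \emph{corrected policy}. The layer also produces a distribution $p_h$ on $\Pi_h$. Let $p_0$ be concentrated on the empty sequence, and process $h=1,\ldots,H$ in order.
\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.}]
\item \textbf{Collect a batch.} Run two blocks of $n$ independent episodes. In each episode, draw $t$ uniformly from $\{1,\ldots,h\}$ and draw a candidate from $p_{t-1}$. Follow its corrected policy before layer $t$, and act uniformly at random from layer $t$ on. Let $\mu_h$ be the law of $(S_h,A_h)$. For each $\pi\in\Pi_h$, give the episode the incoming weight
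\begin{equation}\label{eq:incoming}
W^\pi=\frac{h}{h-1}\,\one\{t<h\}\,w_{h-1}^\pi(S_{h-1},A_{h-1})\in[0,hM],
\end{equation}
with $W^\pi=1$ when $h=1$.

\item \textbf{Correct every candidate.} For each $\pi\in\Pi_h$, pass through the first block. Write $(W_i,s_i,a_i)$ for the incoming weight and layer-$h$ pair of its $i$th episode. In round $i$, let $g_i$ be the average of the tests $g\in\cG$ under probabilities proportional to $\exp(\rho\sum_{j<i}Z_j(g))$, where $\rho=(hM)^{-1}\sqrt{2\log|\cG|/n}$. Define
\begin{align*}
b_i(s)&=\begin{cases}\pi_h(s),&g_i(s,\pi_h(s))\le0,\\ \arg\min_a g_i(s,a),&\text{otherwise},\end{cases}
\qquad u_i(s,a)=hM\,\one\{g_i(s,a)>0\},\\
Z_i(g)&=W_i\,g(s_i,b_i(s_i))-u_i(s_i,a_i)\,g(s_i,a_i).
\end{align*}
Set $w_h^\pi=\frac1n\sum_iu_i$ and $\tp_h(a\mid s)=\frac1n\sum_i\one\{b_i(s)=a\}$.

\item \textbf{Weight the second block.} From its layer-$h$ observations $(s_i',a_i',R_i')$, form
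\[
\lambda_h^\pi=\frac1n\sum_iw_h^\pi(s_i',a_i')\,\delta_{(s_i',a_i')},\qquad
\widehat r_h^\pi=\frac1n\sum_iw_h^\pi(s_i',a_i')R_i'.
\]

\item \textbf{Choose the next design.} Call $f\in\cL$ \emph{exposed} if $\lambda_h^\pi\{f\ge\tau\}\ge\tau$ for some $\pi\in\Pi_h$. Choose $p_h$ so that
\begin{equation}\label{eq:design}
\sum_{\pi\in\Pi_h}p_h(\pi)\,\lambda_h^\pi\{|f|>\eta\}\ge\frac{\tau}{2S_\star}
\qquad\text{for every exposed }f.
\end{equation}
\end{enumerate}
Return the corrected policy of a candidate $\pi\in\Pi_H$ that maximizes $\widehat V^\pi=\sum_h\widehat r_h^\pi$.

Lemma~\ref{lem:design} shows that the last step is feasible on every sample. All candidates share the same episodes, and rewards affect only the final selection.

\section{Weighted data represent a true policy}\label{sec:weights}
The weights define state measures by $\nu_1^\pi=\zeta$ and $\nu_{h+1}^\pi(v)=\mu_h(w_h^\pi P_hv)$. In the layer-$h$ batch, the pair at layer $h-1$ has law $\mu_{h-1}$ conditionally on $t<h$. Hence
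\begin{equation}\label{eq:nu}
\E[W^\pi v(S_h)]=\nu_h^\pi(v).
\end{equation}
The choice of $b_i$ and $u_i$ is explained by the following deterministic fact.

\begin{lemma}[Overrides]\label{lem:override}
In every round, $Z_i(g_i)\le0$. At every state,
\begin{equation}\label{eq:override}
1-\tp_h(\pi_h(s)\mid s)\le\frac{w_h^\pi(s,\pi_h(s))}{hM}.
\end{equation}
\end{lemma}
\begin{proof}
In both cases of its definition, $b_i$ satisfies $g_i(s,b_i(s))\le\max\{0,g_i(s,a)\}$ for every action $a$. Since $0\le W_i\le hM$,
\[
W_i\,g_i(s_i,b_i(s_i))\le hM\max\{0,g_i(s_i,a_i)\}=u_i(s_i,a_i)g_i(s_i,a_i).
\]
If $b_i(s)\ne\pi_h(s)$, then $u_i(s,\pi_h(s))=hM$. Averaging over $i$ gives \eqref{eq:override}.
\end{proof}

\begin{lemma}[Moment equations]\label{lem:moments}
With probability at least $1-\delta$, for all $h$, $\pi\in\Pi_h$, and $g\in\cG$, each of
\begin{equation}\label{eq:moments}
|\nu_h^\pi(g(\cdot,\tp_h))-\mu_h(w_h^\pi g)|,\qquad
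|\lambda_h^\pi(g)-\mu_h(w_h^\pi g)|,\qquad
|\widehat r_h^\pi-\mu_h(w_h^\pi r_h)|
\end{equation}
is at most $\alpha$.
\end{lemma}

The proof, in Appendix~\ref{app:stat}, needs no coverage. We work on this event from now on. Taking $g=1$ and inducting on $h$ shows that $\nu_h^\pi$, $w_h^\pi\mu_h$, and $\lambda_h^\pi$ have total mass at most $1+(H+1)\alpha\le2$. By \eqref{eq:approx}, the first two quantities in \eqref{eq:moments} are therefore at most $9\alpha$ when $g$ is the action-value function of any Markov policy.

\begin{lemma}[Agreement on value differences]\label{lem:equivalence}
Let $e=Q_h^\sigma-Q_h^{\sigma'}$ for Markov policies $\sigma,\sigma'$, which may depend on the data. For every $\pi\in\Pi_h$,
\[
|d_h^{\tp}(e)-\lambda_h^\pi(e)|\le\gamma/2.
\]
Moreover, $|\widehat V^\pi-V^{\tp}|\le\tau$ for every $\pi\in\Pi_H$.
\end{lemma}
\begin{proof}
Action values at layer $h$ depend only on later rules. We may thus assume that $\sigma$ and $\sigma'$ both agree with $\tp$ on layers $1,\ldots,h$. For $t\le h$, the number $\nu_t^\pi(V_t^\sigma)$ is within $9\alpha$ of
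\[
\mu_t(w_t^\pi Q_t^\sigma)=\mu_t(w_t^\pi r_t)+\nu_{t+1}^\pi(V_{t+1}^\sigma).
\]
Starting from $V^\sigma=\nu_1^\pi(V_1^\sigma)$ and telescoping,
\begin{equation}\label{eq:telescope}
\Bigl|V^\sigma-\sum_{t<h}\mu_t(w_t^\pi r_t)-\mu_h(w_h^\pi Q_h^\sigma)\Bigr|\le9h\alpha.
\end{equation}
Subtract the same relation for $\sigma'$, and use $V^\sigma-V^{\sigma'}=d_h^{\tp}(e)$. Replacing $w_h^\pi\mu_h$ by $\lambda_h^\pi$ costs another $18\alpha$. The total error is at most $36H\alpha=\gamma/2$. Finally, \eqref{eq:telescope} with $h=H$ and the reward bound in \eqref{eq:moments} give $|\widehat V^\pi-V^{\tp}|\le10H\alpha\le\tau$.
\end{proof}

\section{Exploration and policy quality}\label{sec:proof}
\subsection{A design exists when there is no large star}
We use Tur\'an's theorem in the following form~\cite{alon2016}: a graph on $m$ vertices with no independent set larger than $S_\star$ has at least $\frac m2(m/S_\star-1)$ edges.

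\begin{lemma}[Decoupling]\label{lem:turan}
Let $S_\star\ge\max\{1,\st_{f_0}(\cF;\tau,\eta)\}$. Let $(f,x)$ and $(f',x')$ be independent draws from one finitely supported law on $\cF\times\cX$, under which $f(x)\ge f_0(x)+\tau$ always holds. Then
\[
\Pbb\{|f(x')-f_0(x')|>\eta\}\ge\frac1{2S_\star}.
\]
\end{lemma}
\begin{proof}
Call this probability $q$, and take $m$ independent draws $(f_i,x_i)$. Join $i$ and $j$ if $|f_i(x_j)-f_0(x_j)|>\eta$ or $|f_j(x_i)-f_0(x_i)|>\eta$. Every independent set is a star, and the expected number of edges is at most $m(m-1)q$. Tur\'an's theorem gives $q\ge(m/S_\star-1)/(2(m-1))$. Let $m\to\infty$.
\end{proof}

\begin{lemma}[Feasibility]\label{lem:design}
On every sample, some distribution $p_h$ satisfies \eqref{eq:design}.
\end{lemma}
\begin{proof}
The sample is finite, so \eqref{eq:design} contains finitely many distinct linear constraints. By the minimax theorem, it suffices to satisfy their average under an arbitrary finitely supported law on exposed functions. For each $f$ in its support, choose $\pi_f$ with $\lambda_h^{\pi_f}\{f\ge\tau\}\ge\tau$. Let $f,f'$ be independent draws, and let $p_h$ be the law of $\pi_{f'}$. Draw $x'$ from $\lambda_h^{\pi_{f'}}$, restricted to $\{f'\ge\tau\}$ and normalized. Lemma~\ref{lem:turan} with center zero gives
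\[
\E\,\lambda_h^{\pi_{f'}}\{|f|>\eta\}\ge\tau\,\Pbb\{|f(x')|>\eta\}\ge\frac{\tau}{2S_\star}.\qedhere
\]
\end{proof}

The design was chosen for weighted samples. The next lemma transfers it to the real process.

\begin{lemma}[Coverage of value differences]\label{lem:coverage}
Let $e=Q_h^\sigma-Q_h^{\sigma'}$ be nonnegative. If $d_h^{\tp}(e)\ge7\tau$ for some $\pi\in\Pi_h$, then $\sum_\pi p_h(\pi)d_h^{\tp}(e)\ge\gamma/2$.
\end{lemma}
\begin{proof}
Choose $f\in\cL$ with $|e/2-f|\le\bar\eta$, and note that $\bar\eta\le\eta/4$. For the given candidate, Lemma~\ref{lem:equivalence} gives $\lambda_h^\pi(e)\ge6\tau$. We have $e\le5\tau/2$ on $\{f<\tau\}$ and $e\le1$ everywhere. Since $\lambda_h^\pi$ has mass at most two, it follows that $\lambda_h^\pi\{f\ge\tau\}\ge\tau$. Thus $f$ is exposed.

On $\{|f|>\eta\}$, nonnegativity gives $e\ge2(\eta-\bar\eta)\ge\eta$. Hence \eqref{eq:design} implies $\sum_\pi p_h(\pi)\lambda_h^\pi(e)\ge\gamma$. Apply Lemma~\ref{lem:equivalence} to each term.
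\end{proof}

\subsection{Correcting a near-optimal candidate}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\pi^\circ\in\Pi_H$ be greedy, at each layer, for a member of $\cN$ within $2\alpha$ of $Q_h^*$. Write $\tp^\circ$ for its corrected policy, and put
\[
\Delta_h(s)=V_h^*(s)-Q_h^*(s,\tp_h^\circ)\ge0.
\]
Telescoping along a trajectory gives $V^*-V^{\tp^\circ}=\sum_h\E_{\tp^\circ}\Delta_h(S_h)$.

The candidate's own action loses at most $4\alpha$, and an override loses at most one. Actions under $\mu_h$ are uniform, and $w_h^{\pi^\circ}\mu_h$ has mass at most two. Therefore \eqref{eq:override} gives
\begin{equation}\label{eq:smallloss}
h\,\mu_h(\Delta_h)\le4H\alpha+\frac{2K}{M}=\frac\gamma{18}+\frac\gamma4<\frac\gamma2.
\end{equation}
For $h=1$, this already shows $\E\Delta_1(S_1)\le7\tau$.

For $h\ge2$, let $\sigma$ use $\tp_h^\circ$ at layer $h$ and act optimally afterwards. Then
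\[
e:=P_{h-1}\Delta_h=Q_{h-1}^*-Q_{h-1}^\sigma\ge0.
\]
The branch $t=h$ of the layer-$h$ batch has probability $1/h$, so
\[
\sum_\pi p_{h-1}(\pi)\,d_{h-1}^{\tp}(e)\le h\,\mu_h(\Delta_h)<\gamma/2.
\]
Lemma~\ref{lem:coverage} now forces $\E_{\tp^\circ}\Delta_h(S_h)=d_{h-1}^{\tp^\circ}(e)<7\tau$. This bound involves no loss from any other layer.

Summing over layers gives $V^*-V^{\tp^\circ}\le7H\tau$. By Lemma~\ref{lem:equivalence}, the final selection loses at most $2\tau$ more. The total is at most $9H\tau=\eps$. Substituting \eqref{eq:params} into \eqref{eq:budget} gives the stated value of $N$.
\end{proof}

Part (b) is proved in Appendix~\ref{app:trees}.

\section{Arbitrary value classes and the role of resets}\label{sec:general}
We now drop linearity and take any finite $\cF\subseteq[0,1]^{\cX}$. An infinite class can be replaced by a net in the supremum norm.

\begin{assumption}[All-policy realizability]\label{ass:general}
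For every deterministic Markov policy $\pi$ and layer $h$, some $f\in\cF$ satisfies $\sup_{s,a}|Q_h^\pi(s,a)-f(s,a)|\le\bar\eta$.
\end{assumption}

\begin{theorem}[Arbitrary classes with resets]\label{thm:reset}
Let $0<\eps\le1/2$, $0<\delta<1$, and $\tau=\eps/(9H)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $0<\eta<\tau$ and $S_\star\ge\max\{1,\st(\cF;\tau,\eta)\}$. Suppose that Assumption~\ref{ass:general} holds with $\bar\eta\le\tau\eta/(20H)$. A learner with resets finds an $\eps$-optimal policy with probability at least $1-\delta$ from
\[
\widetilde O\bigl(S_\star\,KH^7\log^5(2|\cF|)\,\eps^{-1}\eta^{-3}\bigr)
\]
rollouts.
\item Let $0<\eta<2\eps$. Suppose that a learner is $\eps$-optimal with probability at least $2/3$ in every two-action MDP satisfying Assumption~\ref{ass:general} with $\bar\eta=2\eta$. Even with resets, its worst-case number of rollouts is at least
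\[
\tfrac13\min\bigl\{2^H,\ \tfrac18\eta^2\,\st(\cF;2\eps,\eta)\bigr\}-1.
\]
\end{enumerate}
\end{theorem}

The proof of Corollary~\ref{cor:iff} applies again, with $\st$ in place of $\st_0$ and an extra factor $O(\eta^{-2})$. \emph{A sequence of classes with $\log|\cF_\ell|$ polynomial in $\ell$ is learnable with resets if and only if it has polynomial star number.}

For feature classes, the first argument removed resets because a difference of two value functions can be rescaled into the class. Without such structure, resets can be essential.

\begin{theorem}[Resets give exponential savings]\label{thm:separation}
There is a constant $c$ such that, for every large integer $k$, some finite class $\cF$ has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item It satisfies $\log|\cF|\le k^c$ and $\st(\cF;\tau,\tau k^{-c})\le k^c$ for all $0<\tau\le1$. In particular, it is learnable with resets.
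\item A family of two-action MDPs of horizon $k^2+1$ satisfies Assumption~\ref{ass:general} with $\bar\eta=0$. An online learner that is $\frac18$-optimal with probability at least $2/3$ on each member needs at least $2^k/(4k+4)-1$ episodes.
\end{enumerate}
\end{theorem}

Appendices~\ref{app:reset} and~\ref{app:lower} contain the proofs. We do not characterize online learnability for all nonlinear classes; Theorem~\ref{thm:separation} shows that a different quantity is needed there. The exponents in our upper bounds are not optimized. The online algorithm enumerates candidates, and an efficient implementation remains open.

\appendix
\section{Statistical guarantees for the weights}\label{app:stat}
\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Condition on the earlier batches, and fix $h$ and $\pi\in\Pi_h$. Each test has constant sign and magnitude at most one, so $|Z_i(g)|\le hM$ for $g\in\cG$.

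Exponential weights with rate $\rho$, applied to arbitrary gains in $[-hM,hM]$, has regret at most $\log|\cG|/\rho+\rho n(hM)^2/2$ \cite[Theorem~2.2]{cesa2006}. Since $Z_i$ is linear, the gain of the mixture in round $i$ is $Z_i(g_i)$. This is nonpositive by Lemma~\ref{lem:override}. Hence, on every sample,
\[
\frac1n\sum_iZ_i(g)\le hM\sqrt{2\iota/n}\le\alpha/2\qquad(g\in\cG).
\]
The functions $b_i,u_i$ are determined before episode $i$ is used. By \eqref{eq:nu}, the conditional mean of $Z_i(g)$ is $\nu_h^\pi(g(\cdot,b_i))-\mu_h(u_ig)$. The average of these means is
\[
\nu_h^\pi(g(\cdot,\tp_h))-\mu_h(w_h^\pi g).
\]
By the Azuma--Hoeffding inequality, it exceeds $\frac1n\sum_iZ_i(g)$ by at most $hM\sqrt{2\iota/n}\le\alpha/2$, except with probability $e^{-\iota}$. Since $\cG=-\cG$, this proves the first bound in \eqref{eq:moments}.

The second block is independent of $w_h^\pi$. By Hoeffding's inequality, each one-sided deviation in the other two bounds also has probability at most $e^{-\iota}$. There are at most $3|\cG|$ events for each of at most $H|\cG|^H$ pairs $(h,\pi)$. A union bound completes the proof.
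\end{proof}

\section{Learning with resets}\label{app:reset}
This appendix proves Theorem~\ref{thm:reset}(a). The algorithm alternates backward policy fitting, as in~\cite{bagnell2003}, with a forward search for states where the policy can be improved. The star number limits the width of the search. A separate packing argument limits the number of rounds.

\subsection{Algorithm and budget}
Set
\begin{gather*}
\kappa=\frac\eta8,\qquad \beta=\frac{\eta}{4H},\qquad J=\lceil H\log_2|\cF|\rceil+2,\qquad \xi=\frac{\tau\beta}{4J},\\
L=2S_\star\log|\cF|+1,\qquad T=JH^2L,\qquad n=\left\lceil\xi^{-1}\log\frac{2JT|\cF|}{\delta}\right\rceil.
\end{gather*}
To \emph{fit} $Q_h^\pi$ on a list of observed states, estimate all of their action values within $\kappa$ by repeated rollouts. Then choose $f\in\cF$ within $2\kappa$ of all estimates, or any $f$ if there is none. If the estimates are accurate, such a function exists and is within $3\kappa$ of $Q_h^\pi$ on the list.

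A \emph{source} is either the start of the episode or an observed state-action pair. The learner keeps lists $\cD_h$ of laws on $\cS_h$, initially empty. Each law is specified by a source and a policy, so it can be sampled. Each of $J$ rounds has two passes.
\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.}]
\item \textbf{Backward pass.} For $h=H,\ldots,1$, draw $n$ states from each law in $\cD_h$. Fit $Q_h^\pi$ on them, using the later rules already chosen in this round. Let $\pi_h$ be greedy for the fit.
\item \textbf{Forward pass.} Let $\cB_0$ contain only the start. For $h=1,\ldots,H$ and each source $c\in\cB_0\cup\cdots\cup\cB_{h-1}$, take the law of $S_h$ obtained by following $\pi$ from $c$. Add it to $\cD_h$ and draw $n$ states from it. Fit $Q_h^\pi$ on all these new states, obtaining $g_h$. Then select a set $\cB_h$ of at most $L$ pairs at these states such that, for every $f\in\cF$,
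\begin{equation}\label{eq:compress}
f\ge g_h+\tau\text{ at some pair of these states}
\quad\Longrightarrow\quad |f-g_h|>\eta\text{ somewhere on }\cB_h.
\end{equation}
\end{enumerate}
Finally, estimate the values of the $J$ policies within $\kappa$ and return the best one.

The set $\cB_h$ can be built greedily. Pair each function that still violates \eqref{eq:compress} with a point where it is at least $g_h+\tau$. Apply Lemma~\ref{lem:turan}, with center $g_h$, to the uniform law on these pairs. Some point then handles a fraction at least $1/(2S_\star)$ of the remaining functions. None remains after at most $L$ selections.

At most $T$ laws are stored, and at most $JTnK+J$ values are estimated. By Hoeffding's inequality, $\widetilde O(\eta^{-2})$ rollouts per estimate make all estimates accurate with probability at least $1-\delta/2$. This gives the stated budget.

For each law sampled in a round, the analysis considers at most $|\cF|$ sets, all determined before the sample is drawn. With probability at least $1-\delta/2$, every such set of probability at least $\xi$ is hit. Assume both events from now on.

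\subsection{A poor policy exposes an important state}
Define
\[
G_h=\Bigl\{s:\max_aQ_h^*(s,a)-\min_aQ_h^*(s,a)>\tau\Bigr\},\qquad
I_h^\pi=\Bigl\{s:\max_aQ_h^\pi(s,a)-V_h^\pi(s)>\tau\Bigr\}.
\]
In the backward pass, consider the sets $\{s:\max_a|f-Q_h^\pi|(s,a)>3\kappa\}$ for $f\in\cF$. The set belonging to the fitted function is not hit, and it contains $I_h^\pi$ because $6\kappa\le\tau$. Thus the policy of a round satisfies
\begin{equation}\label{eq:old}
\nu(I_h^\pi)\le\xi\qquad\text{for every }\nu\in\cD_h\text{ from an earlier round}.
\end{equation}

\begin{lemma}[Discovery]\label{lem:discovery}
If the policy of a round has $V^\pi<V^*-4H\tau$, then for some $h$ the round adds a law $\nu$ with $\nu(G_h\cap I_h^\pi)\ge\beta$.
\end{lemma}
\begin{proof}
Define a deterministic witness policy $\sigma$ backward. Call $s\in\cS_h$ a \emph{switching state} if
\[
s\in G_h\quad\text{and}\quad\max_aQ_h^\sigma(s,a)-Q_h^\sigma(s,\pi_h(s))>3\tau.
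\]
At switching states $\sigma$ maximizes $Q_h^\sigma$, and elsewhere it follows $\pi$. Backward induction gives $e:=Q^\sigma-Q^\pi\ge0$. The action of $\sigma$ is $3\tau$-optimal for $Q_h^\sigma$ on $G_h$ and $\tau$-optimal for $Q_h^*$ off $G_h$. In either case,
\[
V_h^*(s)-V_h^\sigma(s)\le3\tau+\|V_{h+1}^*-V_{h+1}^\sigma\|_\infty.
\]
Hence $V^\sigma\ge V^*-3H\tau$, and $e(\text{start}):=V^\sigma-V^\pi\ge\eta/2$.

Take a source $c$ of this round with $e(c)\ge\eta/2$ in the deepest possible layer. The two policies coincide until the first switching state, and returns lie in $[0,1]$. So $\pi$, followed from $c$, meets a switching state with probability at least $\eta/2$. At some later layer $h$, its law $\nu$ gives switching states probability at least $2\beta$.

Suppose $\nu(G_h\cap I_h^\pi)<\beta$. Then switching states outside $I_h^\pi$ have probability at least $\beta\ge\xi$, so one of them, $s$, is sampled. For $a=\sigma_h(s)$,
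\[
Q_h^\sigma(s,a)>V_h^\pi(s)+3\tau\ge Q_h^\pi(s,a)+2\tau.
\]
Let $f\in\cF$ approximate $Q_h^\sigma$ within $\bar\eta\le\kappa$. On the sampled states, $f-g_h$ is within $4\kappa=\eta/2$ of $e$. Therefore $f(s,a)\ge g_h(s,a)+\tau$, and \eqref{eq:compress} gives $c'\in\cB_h$ with $e(c')\ge\eta/2$. This contradicts the choice of $c$.
\end{proof}

\subsection{Counting discoveries}
The sets $G_h$ do not change between rounds. This allows all discoveries to be compared under one continuation policy.

Suppose that $m$ rounds make a discovery at the same layer $h$. Denote their laws by $\nu_1,\ldots,\nu_m$ and their sets $G_h\cap I_h^\pi$ by $E_1,\ldots,E_m$, in order. Lemma~\ref{lem:discovery} and \eqref{eq:old} give
\[
\nu_j(E_j)\ge\beta,\qquad \nu_j(E_i)\le\xi\quad(i>j).
\]
For $h=1$ all the laws equal $\zeta$, so $m\le1$. For $h\ge2$, the sets $E_j'=E_j\setminus\bigcup_{i>j}E_i$ are disjoint and satisfy $\nu_j(E_j')\ge\beta-J\xi$.

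For $U\subseteq\{1,\ldots,m\}$, let $\sigma_U$ minimize $Q_h^*$ on $\bigcup_{j\in U}E_j'$ and act optimally everywhere else. If $j$ is the smallest index on which $U$ and $U'$ differ, then
\[
\bigl|\nu_j(V_h^{\sigma_U}-V_h^{\sigma_{U'}})\bigr|\ge\tau(\beta-J\xi)-J\xi\ge\frac{\tau\beta}2>2\bar\eta.
\]
The law $\nu_j$ is a mixture of transition laws from layer $h-1$. Thus $Q_{h-1}^{\sigma_U}$ and $Q_{h-1}^{\sigma_{U'}}$ differ by more than $2\bar\eta$ at some pair, and their approximants in $\cF$ are distinct. Consequently $2^m\le|\cF|$.

Fewer than $J$ rounds can therefore make a discovery, so some round has $V^\pi\ge V^*-4H\tau$. The output loses at most $4H\tau+2\kappa\le\eps$. This proves Theorem~\ref{thm:reset}(a).\qed

\section{Lower bounds and examples}\label{app:lower}
\subsection{Stars give hard trees}\label{app:trees}
\begin{proof}[Proof of Theorems~\ref{thm:main}(b) and~\ref{thm:reset}(b)]
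Take a $(2\eps,\eta)$-star of size $m$. We first reduce it to two levels $u$ and $v\ge u+2\eps$.

In the linear case, scale each arm down until $f_i(x_i)=2\eps$, and put $u=0$, $v=2\eps$, and $m'=m$. In the general case, sort the points $(f_0(x_i),f_i(x_i))\in[0,1]^2$ into at most $4/\eta^2$ squares of side at most $\eta$. Keep the $m'\ge\eta^2m/4$ indices in the fullest square, and let $(u,v)$ be one of its points. On the retained descriptors, the center approximates the constant $u$. Arm $i$ approximates the function that equals $v$ at $x_i$ and $u$ elsewhere. The error is at most $\eta$ in the linear case and $2\eta$ in the general case.

Let $k=\min\{H,\lfloor\log_2m'\rfloor\}$; the claim is trivial if $k=0$. The first $H-k$ layers form a chain in which all pairs carry one retained descriptor. The last $k$ layers form a binary tree, in which the pairs of each layer carry distinct retained descriptors. Only the last action is rewarded. It pays $v$ if the $k$ tree actions spell a hidden string $\omega$, and $u$ otherwise. For a deterministic policy, the action values at a layer all equal $u$, except that they may equal $v$ at one descriptor determined by $\omega$. The required realizability follows. In the linear case, $\phi_h$ is the feature map of the corresponding arm.

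Draw $\omega$ uniformly, and let the learner make $N$ rollouts and then run its output once. Each run tests one string, and the observations do not depend on $\omega$ until it is tested. Hence $\omega$ is tested with probability at most $(N+1)2^{-k}$. An $\eps$-optimal policy plays $\omega$ with probability at least $1/2$, so $(N+1)2^{-k}\ge1/3$. Finally, $2^k\ge\min\{2^H,m'/2\}$.
\end{proof}

\subsection{A class that requires resets}\label{app:separation}
We prove Theorem~\ref{thm:separation}. The MDP has $k$ levels, and passing a level reliably requires a hidden password $\omega\in\{0,1\}^k$. Entering the password is profitable only when the values at the next level already encode it. Small leaks make those values visible at all pairs, which rules out large stars. An online learner cannot use this information, because it does not reach the last level.

\paragraph{Construction.}
Put $p=1/(8k)$ and $r=3k$, and choose a prime $q$ between $2rk/p$ and $4rk/p$. Let $Z=\mathbb F_q^2$, $D=q^2$, and $R=2Dk$. Define
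\[
C_\omega=\Bigl\{\Bigl(t,\sum_{i=1}^k\omega_it^i\Bigr):t\in\mathbb F_q\Bigr\}\subseteq Z.
\]
Each of these sets has $q$ elements and contains $(0,0)$. Two distinct sets share at most $k$ elements.

For every binary string $y$ of length less than $k$, fix a vector $u_y\in\{\pm1\}^Z$, chosen in Lemma~\ref{lem:signs} below. For each of the $2D$ signed coordinate vectors $b\in\R^Z$, put $\psi_{y,b}=u_y+2D|y|\,b$. Then $\|\psi_{y,b}\|_\infty\le R$. For an extension $ya$ of length less than $k$, we have $\|\psi_{y,b}-u_{ya}\|_1\le2D|ya|$. Thus $\psi_{y,b}$ is a convex combination of the vectors $\psi_{ya,b'}$.

A state at level $l\le k$ is a tuple $(l,z,y,b)$ with $z\in Z$. The \emph{root} $(l,z)$ has empty $y$ and a fixed $b$. Episodes start at the root $(1,(0,0))$. If $|y|<k-1$, action $a\in\{0,1\}$ leads to $(l,z,ya,b')$, where $b'$ has a fixed law with $\E\psi_{ya,b'}=\psi_{y,b}$. If $|y|=k-1$, action $a$ has three kinds of outcomes.
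\begin{itemize}[leftmargin=*]
\item For each $z'\in Z$, the process leaks to the root $(l+1,z')$ with probability $\frac p{2D}(1+\psi_{y,b}(z')/R)$. These probabilities sum to at most $p$.
\item With probability $1-p$, the password is checked. If $ya=\omega$ and $z\in C_\omega$, the process moves to $(l+1,z')$ with $z'$ uniform on $C_\omega$. Otherwise it stops with reward $c_l=2p(k+1-l)\le1/4$.
\item With the remaining probability, it stops with reward zero.
\end{itemize}
The root $(k+1,z)$ pays $\one\{z\in C_\omega\}$. A stopped episode stays in a state with zero rewards. Descriptors are the pairs themselves. Let $\cF$ consist of the functions $Q_h^\pi$ for all passwords, layers, and deterministic Markov policies, each extended by zero to the other layers. Realizability is exact by definition.

\paragraph{The online lower bound.}
Always entering the password gives $V^*\ge(1-p)^k\ge7/8$. Consider a reference process in which every check fails and the last roots pay zero. Couple it with the true process until the learner enters $\omega$ or reaches level $k+1$. One reference episode enters at most $k$ strings and reaches level $k+1$ with probability at most $p^k\le2^{-k}$.

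For uniform $\omega$, the coupling therefore lasts through $N$ training episodes and one run of the output, except with probability at most $(N+1)(k+1)2^{-k}$. While it lasts, an episode earns at most $1/4$. A successful learner has expected value at least $\frac23\cdot\frac34=\frac12$. Hence $(N+1)(k+1)2^{-k}\ge1/4$, which is part (b).

\paragraph{The form of the value functions.}
Fix a password, a policy, and a level $l\le k$. Let $v\in[0,1]^Z$ list the values of the roots at level $l+1$, and define
\[
\Lambda_v(y,b)=\frac p{2D}\sum_{z'}\Bigl(1+\frac{\psi_{y,b}(z')}R\Bigr)v(z').
\]
Within a level, $\psi$ is a martingale under every policy. So at a pair $x=((l,z,y,b),a)$,
\begin{equation}\label{eq:form}
Q^\pi(x)=\Lambda_v(y,b)+(1-p)c_l+\chi(x),\qquad
\chi(x)=(1-p)\,t(x)\Bigl(\frac1q\sum_{z'\in C_\omega}v(z')-c_l\Bigr).
\end{equation}
Here $t(x)$ is $\one\{z\in C_\omega\}$ times the probability that the policy completes the string to $\omega$. We call $\chi$ the \emph{spike}. It vanishes unless $y$ is a prefix of $\omega$.

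By backward induction, all values depend on the policy only through its actions at the at most $2k^2D^2$ states whose string is a prefix of $\omega$. Thus $\log|\cF|$ is polynomial in $k$.

Applying \eqref{eq:form} at the next level shows that $v$ equals a constant $o\le c_{l+1}+p=c_l-p$ outside $C_\omega$. For $l=k$, this holds with $o=0$. If the spike is positive somewhere, then $v-o$ has average greater than $p$ on $C_\omega$. Since $v\le1$, in that case
\begin{equation}\label{eq:marked}
v(z)\ge o+p/2\quad\text{for more than }pq/2\ge rk\text{ elements }z\in C_\omega.
\end{equation}

\paragraph{Choosing the signs.}
Call $v^0,\ldots,v^r\in[0,1]^Z$ \emph{separated} if there are distinct $z_1,\ldots,z_r$ and numbers $o_0,\ldots,o_r$ such that $v^i(z_j)=o_i$ for $j\ne i$, and $v^i(z_i)\ge o_i+p/2$ for $i\ge1$. Set
\[
\eta_0=\frac{p^2}{25DR},\qquad m_0=\lceil D(r+1)\log_2(2/\eta_0)\rceil.
\]

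\begin{lemma}[Visible values]\label{lem:signs}
For large $k$, the vectors $u_y$ can be chosen with the following property. For every separated family, fewer than $m_0$ strings $y$ admit a $b$ with $|\Lambda_{v^i}(y,b)-\Lambda_{v^0}(y,b)|\le2\eta_0$ for all $i$.
\end{lemma}
\begin{proof}
Choose all signs independently and uniformly. Round the entries of a separated family down to multiples of $\eta_0$. The equalities persist, the gaps remain at least $p/4$, and the tolerance becomes at most $3\eta_0$. There are at most $2^{m_0}$ rounded families.

Fix one of them, together with $y$ and $b$. Fix the coordinates of $u_y$ outside $\{z_1,\ldots,z_r\}$, and fix one of the $r+1$ possible values of $\sum_ju_y(z_j)$. The $i$th difference is then a constant plus $u_y(z_i)$ times a coefficient of at least $p^2/(8DR)>3\eta_0$. At most one choice of these $r$ signs meets all $r$ tolerances.

A given string therefore qualifies with probability at most $2D(r+1)2^{-r}$, which is at most $2^{-2k}$ for large $k$. There are fewer than $2^k$ strings, and their signs are independent. Hence $m_0$ of them qualify with probability at most $2^{-km_0}$. A union bound over the rounded families leaves positive probability.
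\end{proof}

\paragraph{The star number.}
Take a $(\tau,\tau\eta_0)$-star of size $m$, with $\tau\le1$. Its points are distinct, and $f_i(x_i)>0$ shows that each arm belongs to the layer of its point. Keep at least $m/H$ points from one layer. If this is the last layer, then $m\le2DH$.

Otherwise, each string occurs in at most $4D^2$ pairs of the layer, so we can keep at least $m/(4HD^2)$ points with distinct strings. The spike of an arm is now nonzero at no more than one retained point. A directed graph with out-degrees at most one is three-colorable. We can thus keep a third of the points so that each spike vanishes at the points of all other arms.

At most $D+1$ of these arms have a nonpositive spike at their own point. Indeed, by \eqref{eq:form}, the matrix with entries $f_i(x_j)-\chi_i(x_j)-f_0(x_j)$ has rank at most $D+1$. On any $D+2$ such arms, it would be strictly diagonally dominant and hence nonsingular.

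Each remaining arm has a positive spike, so its password extends the string of its point. These passwords are distinct. Take $r+1$ such arms, if there are that many, with root-value vectors $v^0,\ldots,v^r$. By \eqref{eq:marked} and the intersection bound, each $v^i$ is at least $o_i+p/2$ at a coordinate outside the sets $C_\omega$ of the other $r$ arms. The family is therefore separated. At the point of any further arm, all $r+1$ functions are within $\eta_0$ of the center and have no spike. Lemma~\ref{lem:signs} allows fewer than $m_0$ such points. Altogether,
\[
m\le12HD^2(D+r+m_0+2).
\]
This bound and $1/\eta_0$ are polynomial in $k$, which proves part (a).\qed

\subsection{The examples of Section~\ref{sec:model}}\label{app:examples}
For a single feature map, the matrix $(f_i(x_j))$ has rank at most $d$. If $\eta<\tau/d$, then any $d+1$ arms would make it strictly diagonally dominant. Hence $\st_0\le d$.

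For one cutoff, a descriptor is a pair $(\psi,j)$ with $\|\psi\|_2\le1$, and $\phi_t(\psi,j)=\psi\,\one\{j\ge t\}$. Order a star of size $m\le\tau^2/\eta^2$ by increasing score. The cutoff of arm $i$ is passed at its own point and thus at every later point. Its coefficient satisfies $\psi_i^\top\theta_i\ge\tau$ and $|\psi_l^\top\theta_i|\le\eta$ for $l>i$. For $\Sigma_i=(\tau/B)^2I+\sum_{l>i}\psi_l\psi_l^\top$, this gives $\theta_i^\top\Sigma_i\theta_i\le2\tau^2$. Cauchy--Schwarz then yields $\psi_i^\top\Sigma_i^{-1}\psi_i\ge1/2$. Comparing determinants,
\[
(3/2)^m\le(1+mB^2/\tau^2)^d.
\]
This fails for some $m_1=O(d\log(2dB/\tau))$. Therefore $\st_0(\cL;\tau,\tau/\sqrt{m_1})<m_1$ for every $T$. On the other hand, $\one\{j\ge t\}$ agrees with zero at scores below $t$ and differs from it at $t$. The scores $1,\ldots,T$ thus form an eluder sequence.

With two cutoffs, the functions $\one\{j=t\}$ form a star of size $T$, already for $d=1$.

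\begin{thebibliography}{99}\small
\bibitem{agarwal2020} A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.
\bibitem{alon2016} N. Alon and J. Spencer. \emph{The Probabilistic Method}. Wiley, fourth edition, 2016.
\bibitem{bagnell2003} J. A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. \emph{NeurIPS}, 2003.
\bibitem{cesa2006} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{chen2022} J. Chen, A. Modi, A. Krishnamurthy, N. Jiang, and A. Agarwal. On the statistical efficiency of reward-free exploration in non-linear RL. \emph{NeurIPS}, 2022.
\bibitem{du2020} S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
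\bibitem{foster2021b} D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{foster2021a} D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. \emph{COLT}, 2021.
\bibitem{hanneke2015} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{JMLR}, 16, 2015.
\bibitem{jia2023} Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? \emph{NeurIPS}, 2023.
\bibitem{jin2021} C. Jin, Q. Liu, and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
\bibitem{ke2026} Y. Ke, Z. Zhang, and R. Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.
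\bibitem{lattimore2020} T. Lattimore, Cs. Szepesv\'ari, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem{li2021} G. Li, Y. Chen, Y. Chi, Y. Gu, and Y. Wei. Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. \emph{NeurIPS}, 2021.
\bibitem{li2022} G. Li, P. Kamath, D. Foster, and N. Srebro. Understanding the eluder dimension. \emph{NeurIPS}, 2022.
\bibitem{li2026} X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.
\bibitem{mhammedi2025} Z. Mhammedi. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. \emph{COLT}, 2025. arXiv:2409.04840.
\bibitem{russo2013} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
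\bibitem{tkachuk2024} V. Tkachuk, G. Weisz, and Cs. Szepesv\'ari. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. \emph{NeurIPS}, 2024.
\bibitem{trevisan2009} L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\bibitem{uehara2020} M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. \emph{ICML}, 2020.
\bibitem{wang2021} Y. Wang, R. Wang, and S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. \emph{NeurIPS}, 2021.
\bibitem{weisz2023} G. Weisz, A. Gy\"orgy, and Cs. Szepesv\'ari. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. \emph{NeurIPS}, 2023. arXiv:2310.07811.
\bibitem{wen2013} Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. \emph{NeurIPS}, 2013.
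\bibitem{yin2022} D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazi\'c, and Cs. Szepesv\'ari. Efficient local planning with linear function approximation. \emph{ALT}, 2022.
\bibitem{zheng2026} Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.
\end{thebibliography}
\end{document}
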